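# Optimal protection in adaptive location estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive estimates of a centre of symmetry are asymptotically at least as good as the sample mean, but in finite samples they can be worse. We ask how small the largest relative increase in mean squared error, called the premium, can be made. We construct a random interval such that any estimate clipped to it has premium at most a prescribed $\alpha_n$. This holds for every sample size and every error distribution that is invariant under coordinatewise sign changes. For i.i.d. symmetric errors and $\alpha_n=e^{-cn+o(n)}$, clipping leaves every efficient estimate unchanged with probability tending to one, provided that the Kullback–Leibler distance $D$ of the error distribution from the normal family exceeds $c$. If $D<c$, every translation equivariant estimate with this premium is asymptotically equivalent to the mean. Thus, among equivariant estimates, full adaptivity is compatible with every subexponential premium and with no exponential one.

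*AMS Classification:* 62F35; 62G05; 62G20; 62C15

*Keywords:* Adaptive estimation; Kullback–Leibler distance; Sample mean; Semi-parametric location model

## 1. Introduction

This paper concerns the harm that an adaptive step can do to a preliminary estimate of location. We observe $X_i=\theta+\varepsilon_i$ $(1\le i\le n)$, where the errors are symmetric about zero. When they are i.i.d. with unknown density $f$, an adaptive estimate is usually obtained by correcting a preliminary estimate with an estimated score function; see Stone (1975) and Bickel (1982).

Mammen and Park (1997) studied this correction to second order for a kernel estimate with two bandwidths. For smooth densities with exponential tails their best bandwidths give a relative loss of efficiency of order $n^{-4/7}$, up to logarithms. Their Corollary 2 shows that this loss does not depend on the preliminary estimate. It is therefore incurred even if the errors are normal and one starts from the sample mean $\bar X$, which needed no correction.

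How much of this harm is unavoidable? Borrowing a term from Anscombe (1960), we call the *premium* of an estimate $\hat\theta_n$ the smallest $\alpha\ge0$ such that
$$
E(\hat\theta_n-\theta)^2\le(1+\alpha)\,E(\bar X-\theta)^2 \tag{1.1}
$$
for all $\theta$ and all error distributions that are invariant under coordinatewise sign changes. Zero premium rules out equivariant adaptive estimates, because $\bar X$ is the unique best equivariant estimate at the normal. A preliminary test of normality is no obvious remedy, since (1.1) must also hold where the test is undecided.

We show that the smallest premium at which a translation equivariant estimate can be efficient at a non-normal symmetric distribution $F$ has exponential order
$$
\exp\{-nD(F)\},
$$
where $D(F)$ is the Kullback–Leibler distance of $F$ from the normal family. The lower bound is a short change of measure argument that uses (1.1) only at the normal. The main work is to show that the other error distributions, including those of dependent and heteroscedastic errors, add nothing to the exponent.

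A second finding is that the protection can be separated from the smoothing. We construct one random interval, and (1.1) holds for every estimate clipped to it, however its bandwidths were chosen. With $\alpha=\exp(-n/\log n)$, the clipped estimate of Mammen and Park keeps their stochastic expansions at every fixed non-normal density satisfying their assumptions. At the normal its relative loss is at most $\exp(-n/\log n)$.

The classical guarantee of this kind is asymptotic. The normal scores estimate never has a larger asymptotic variance than the mean (Chernoff and Savage, 1958; Hodges and Lehmann, 1963). It is not adaptive, and at the normal the corresponding test has a deficiency of order $\log\log n$ (Albers, Bickel and van Zwet, 1976). The closest finite sample result that we know is that of Gupta, Lee and Price (2023). For i.i.d. symmetric errors whose variance is known in order of magnitude, their adaptive estimate meets the sub-Gaussian deviation bound of the mean up to a factor $1+O(n^{-1/13})$ at a fixed confidence level. We work with mean squared error, assume nothing about scale, and obtain an exponentially small excess with the best exponent.

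Other related work includes Kagan, Linnik and Rao (1965) on the admissibility of the mean, and Hodges and Lehmann (1952) and Bickel (1984) on optimization under a risk restriction. Dalalyan, Golubev and Tsybakov (2006) found second order minimax bounds in the white noise version of the problem. Compton and Valiant (2025) and Wang and Gao (2026) obtained nearly optimal and optimal finite sample rates under shape restrictions.

Section 2 lists the assumptions. Section 3 defines the interval and gives its finite sample bound. Section 4 determines the optimal exponent, and Section 5 gives examples. Proofs are in Section 6.

## 2. Assumptions

**(A.1)** The distribution of $(\varepsilon_1,\dots,\varepsilon_n)$ is unchanged when any of the coordinates change sign.

**(A.2)** The $\varepsilon_i$ are i.i.d. with a symmetric distribution $F$ that is not a point mass.

**(A.3)** $0<\alpha_n\le1$ and $-n^{-1}\log\alpha_n\to c\in[0,\infty)$.

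Assumption (A.1) means that, given the absolute errors, the signs are independent and fair. It is implied by (A.2).

Under (A.2), let $\sigma^2\le\infty$ be the variance and $I=I(F)\le\infty$ the Fisher information. If $I<\infty$, put $\psi=-f'/f$ and
$$
\theta_n^*=\theta+(nI)^{-1}\sum_{i=1}^n\psi(\varepsilon_i).
$$
If $I=\infty$, put $\theta_n^*=\theta$. An estimate is *efficient at $F$* if it equals $\theta_n^*+o_P(n^{-1/2})$. By the convolution theorem, an equivariant estimate is efficient if $\sqrt n(\hat\theta_n-\theta)\to \mathrm N(0,1/I)$ in distribution. Stone (1975) constructed an equivariant estimate with this property for every symmetric $F$.

We write $\mathrm{KL}$ for Kullback–Leibler distance, $\|\cdot\|$ for Kolmogorov distance and $\Phi$ for the standard normal distribution. Put
$$
D(F)=\inf_\nu \mathrm{KL}(F,\nu),\qquad \Delta(F)=\inf_{t>0}\|F-\Phi(\cdot/t)\|,
$$
where $\nu$ runs over all nondegenerate normal distributions. For symmetric $F$, both quantities vanish only if $F$ is normal. If $D(F)<\infty$, then $F$ has a density, $\sigma<\infty$, and the infimum is attained at $\mathrm N(0,\sigma^2)$.

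We abbreviate $\int\varphi\,dG$ to $G\varphi$. The symbol $C_J$ denotes constants that depend only on $J$ and may change from line to line.

## 3. Protection of adaptive estimates: A finite sample bound

The interval is built in three steps.

*An estimate for one block.* Let $\varphi_1=0,\varphi_2,\dots$ be odd, infinitely differentiable functions with compact support. We choose them dense, for the norm $\sup|\varphi|+\sup|\varphi'|$, among the odd $C^1$ functions with compact support. For a distribution $G$ with second moment at most one, put
$$
V(\varphi,G)=G\varphi^2+2(1-G\varphi')\,G(x\varphi)+(1-G\varphi')^2,\qquad v_J(G)=\min_{j\le J}V(\varphi_j,G).
$$
We have $V(\varphi,G)\ge G\{\varphi+(1-G\varphi')x\}^2$, with equality if $Gx^2=1$. Hence $0\le v_J\le1$. Let $w_1(G),\dots,w_J(G)$ be weights that sum to one and are proportional to
$$
\{v_J(G)+1/J-V(\varphi_j,G)\}_+ .
$$

For a block $Y_1,\dots,Y_m$ with mean $\bar Y$, put $s^2=m^{-1}\sum(Y_i-\bar Y)^2$. Let $G$ be the empirical distribution of the $(Y_i-\bar Y)/s$, with $0/0=0$. Define
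$$
\tilde\theta=\bar Y+s\sum_{j\le J}w_j(G)\,G\varphi_j,\qquad \omega=\{1-v_J(G)\}/8 .
$$
Here $J=J_m\to\infty$ is the sequence given by Lemma 1 below. The statistic $\tilde\theta$ is affine equivariant and $\omega$ is affine invariant.

*Evidence against normality.* Fix an integer $r\ge2$ with $m=\lfloor n/r\rfloor\ge3$, and put $\lambda=1-1/r$ and $L=m-2$. Divide the sample into $r$ consecutive blocks of sizes $m_k\in\{m,m+1\}$. A subscript $k$ indicates a quantity computed from block $k$.

Cut the line at the multiples of $2^{-r}$ in $[-r,r]$ into $M$ cells, each containing its right endpoint. Write $[P]_r$ for the vector of cell probabilities of a distribution $P$. For a probability vector $p$, put
$$
d_r(p)=\inf_\nu\mathrm{KL}(p,[\nu]_r).
$$
The first two members of block $l$ define the map $u_l(y)=(y-Y_{l1})/(Y_{l2}-Y_{l1})$. Let $p_l$ be the vector of cell frequencies of $u_l(Y_{li})$, $3\le i\le m$, and put $D_l=d_r(p_l)$. If $Y_{l1}=Y_{l2}$, put $D_l=0$. Then $D_l$ is invariant under affine maps of the block, including reflections. For $0<\alpha\le1$ define
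$$
\chi_k=\min\Big\{1,\ \alpha\exp\Big(\lambda L\sum_{l\ne k}(D_l-1/r)_+\Big)\Big\}. \tag{3.1}
$$

*The interval.* Put $T_k=(1-\chi_k)\bar Y_k+\chi_k\tilde\theta_k$ and $\omega^*=\min_k\chi_k\omega_k$. Define
$$
T=\frac1n\sum_k m_kT_k,\qquad \rho=\frac{\omega^*}{n}\Big(\sum_km_ks_k^2\Big)^{1/2}.
$$
Let $\bar T$ and $\bar\rho$ be the averages of $T$ and $\rho$ over all orderings of the sample, and set
$$
\mathcal C_n=[\bar T-\bar\rho,\ \bar T+\bar\rho].
$$
For $r=1$ we put $\mathcal C_n=\{\bar X\}$. The interval is affine equivariant. The *clipped version* $\check\theta_n$ of an estimate $\hat\theta_n$ is the point of $\mathcal C_n$ nearest to $\hat\theta_n$.

**Theorem 1.** *There is a sequence $r_n\to\infty$ with $r_n^3\le n$ such that, with $r=r_n$, the following holds for every $n$ and every $\alpha\in(0,1]$. Under* (A.1),
$$
E\Big[\max_{t\in\mathcal C_n}(t-\theta)^2\ \Big|\ |\varepsilon_1|,\dots,|\varepsilon_n|\Big]\le\frac{1+\alpha}{n^2}\sum_{i=1}^n\varepsilon_i^2. \tag{3.2}
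$$
*In particular, every clipped estimate has premium at most $\alpha$. Under* (A.2), *if $\Delta(F)\ge2/r_n$, then*
$$
E\max_{t\in\mathcal C_n}(t-\theta)^2\le\sigma^2/n. \tag{3.3}
$$

Thus, for i.i.d. errors, no premium is paid outside a shrinking neighbourhood of the normal family.

Several ingredients are borrowed. Selection by estimated variance goes back to Jaeckel (1971), the exchange of roles between subsamples to Schick (1986), and the statistic $d_r$ to Hoeffding (1965). Clipping is in the spirit of Efron and Morris (1971), and the soft threshold (3.1) resembles the exponential mechanism of McSherry and Talwar (2007).

The difficulty in (3.2) is that the blocks are dependent once the absolute errors are fixed. Setting aside a block that looks normal may make the other blocks look less normal. The correction could then be applied just where it does harm. Lemma 4 shows that this effect is negligible for $\lambda<1$. Since $\lambda$ can be arbitrarily close to one, nothing is lost in the exponent.

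## 4. Optimal order of the premium

From now on $\mathcal C_n$ is formed with $r=r_n$ and $\alpha=\alpha_n$. We first show when clipping is inactive.

**Theorem 2.** *Assume* (A.2), (A.3) *and $D(F)>c$. If $\hat\theta_n$ is efficient at $F$, then*
$$
P(\check\theta_n=\hat\theta_n)\to1 .
$$
*If in addition $\sigma<\infty$, then $nE(\check\theta_n-\theta)^2\to1/I$.*

No moment assumption on $\hat\theta_n$ is needed for the last statement. The next theorem shows that the threshold $c$ cannot be lowered.

**Theorem 3.** *Assume* (A.2), (A.3) *and $D(F)<c$. Let $\hat\theta_n$ satisfy* (1.1) *with $\alpha=\alpha_n$, for all $\theta$, when the errors are i.i.d. $\mathrm N(0,\sigma^2)$. Then there are parameter values $\theta_n$ such that, for errors from $F$ and every $0<\kappa<\{c-D(F)\}/2$,*
$$
P_{\theta_n}\big(|\hat\theta_n-\bar X|>e^{-\kappa n}\big)\to0 .
$$
*If $\hat\theta_n$ is translation equivariant, this holds at every $\theta$.*

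**Corollary 1.** (i) *Let $F$ be symmetric, non-normal and not a point mass. Consider the $c\ge0$ for which some translation equivariant estimate with premium at most $e^{-cn}$ is efficient at $F$. Their supremum is $D(F)$.*

(ii) *Assume* (A.3). *There is a translation equivariant estimate that has premium at most $\alpha_n$ for all $n$ and is efficient at every $F$ satisfying* (A.2) *if and only if $c=0$.*

**Corollary 2.** *Let $\hat\theta_n$ be the kernel estimate of Mammen and Park (1997) with an equivariant preliminary estimate. Assume their conditions* (A.1)–(A.5)*, and assume that $\alpha_n$ satisfies our* (A.3) *with $c=0$. Then $\check\theta_n$ has premium at most $\alpha_n$. If $f$ is not normal, every stochastic expansion of $\hat\theta_n$ with an $o_P$ remainder holds for $\check\theta_n$. If $f$ is normal, then $nI\,E(\check\theta_n-\theta)^2-1\le\alpha_n$.*

Theorem 2 concerns a fixed $F$, and we claim no uniformity as $F$ approaches the normal. The boundary case $D(F)=c>0$ is not settled here.

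## 5. Examples

The table gives the critical exponent for the three distributions simulated by Mammen and Park and for two others. The entries follow from the standard entropy formulas.

| $F$ | Gain over the mean, $\sigma^2I$ | $D(F)$ |
|---|---|---|
| Normal | 1 | 0 |
| Logistic | 1.097 | 0.014 |
| Laplace | 2 | 0.072 |
| $t(3)$ | 2 | 0.195 |
| Cauchy | $\infty$ | $\infty$ |

A premium of $e^{-n/10}$ allows full efficiency at $t(3)$ and at the Cauchy. At the Laplace it forces an equivariant estimate to behave like the mean, although the possible gain is the same as at $t(3)$.

The sequences $J_m$ and $r_n$ may grow very slowly, and $\mathcal C_n=\{\bar X\}$ for small $n$. The construction establishes what is attainable. We do not propose it for moderate samples.

## 6. Proofs

Except in the proof of Theorem 3 we take $\theta=0$. We begin with four lemmas, which are proved at the end.

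Consider a block with fixed absolute values $a_1,\dots,a_m$, and let $E_a$ denote expectation over its signs. Put $\sigma_a^2=m^{-1}\sum a_i^2$. Let $A$ put mass $1/(2m)$ at each of the points $\pm a_i/\sigma_a$, again with $0/0=0$. Define
$$
Q=\tilde\theta^2-\bar Y^2+\omega(\tilde\theta^2+\bar Y^2+2s^2/m).
$$

**Lemma 1.** *There are sequences $J_m\uparrow\infty$ and $e_m\to0$ such that, for all $a$,*
$$
mE_a\tilde\theta^2\le\sigma_a^2\{v_{J_m}(A)+e_m\}, \tag{6.1}
$$
$$
mE_aQ\le\sigma_a^2\big[-\{1-v_{J_m}(A)\}/2+e_m\big]. \tag{6.2}
$$
*Moreover, for every $J$, if $\sigma_a>0$,*
$$
|v_J(G)-v_J(A)|\le C_J|\bar Y|/\sigma_a. \tag{6.3}
$$

**Lemma 2.** *Let $\mathcal G$ be the set of symmetric distributions with second moment at most one.*

(i) *For $G\in\mathcal G$, $\lim_Jv_J(G)\le1/I(G)$.*

(ii) *For every $\eta>0$ there are $J_0$ and $\gamma\in(0,1]$ such that $v_{J_0}(G)\le1-\gamma$ whenever $G\in\mathcal G$ and $\|G-\Phi\|\ge\eta$.*

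Write $H$ for the entropy of a probability vector.

**Lemma 3.** *The function $d_r$ is continuous and $d_r+H$ is concave. For every distribution $P$ that is not a point mass, $d_r([P]_r)$ is nondecreasing in $r$, with limit at least $D(P)$.*

**Lemma 4.** *For each $r\ge2$ there are $\delta>0$ and $L_0$ with the following property. Let $L\ge L_0$, and let $2L$ objects with nonnegative weights be placed in the $M$ cells. Split them uniformly at random into two groups of size $L$, with cell frequencies $p$ and $q$. Let $U$ be a nonnegative constant plus the total weight of the second group. If $h>0$ and $\log h$ is nondecreasing with Lipschitz constant at most $\lambda L$, then*
$$
E\big[h(d_r(p))\,U\,1\{d_r(p)\ge1/r,\ d_r(q)\le\delta\}\big]\le\frac1{8r}E\big[h(d_r(p))\,U\big].
$$

**Proof of Theorem 1.** It suffices to prove the claims for fixed $r\ge2$ and all $n\ge n(r)$, where $n(r)$ does not depend on $\alpha$ or on the errors. We then let $r_n$ be the largest $r\ge2$ with $n\ge\max\{n(r),r^3\}$, and $r_n=1$ if there is none.

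Fix the absolute errors. Give them independent fair signs and put the observations in a uniformly random order. By Jensen's inequality, the left side of (3.2) is at most $E(|T|+\rho)^2$. Put $B_k=\sum_iY_{ki}^2$ and $\sigma_k^2=B_k/m_k$.

*Step 1: reduction to single blocks.* Since $0\le\omega^*\le1$,
$$
(|T|+\rho)^2\le(1+\omega^*)T^2+2\omega^*n^{-2}\sum_km_ks_k^2 .
$$
Changing all signs in block $k$ changes the sign of $T_k$. It leaves $\omega^*$ and the other $T_l$ unchanged. Thus all cross terms in $E(1+\omega^*)T^2$ vanish.

Furthermore, $T_k^2\le(1-\chi_k)\bar Y_k^2+\chi_k\tilde\theta_k^2$ and $\omega^*\le\chi_k\omega_k$. Since $m_k^2E\bar Y_k^2=EB_k$, we get
$$
E(|T|+\rho)^2\le n^{-2}\sum_k\big\{EB_k+m_k^2E\chi_kQ_k\big\}. \tag{6.4}
$$

*Step 2: blocks that do not look normal.* Take $\delta$ from Lemma 4. By uniform continuity there is $\eta\in(0,1/r]$ such that $d_r(q)\le\delta$ whenever all coordinates of $q$ are within $4\eta$ of those of some $[\nu]_r$. Take $J_0$ and $\gamma$ from Lemma 2(ii), and put
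$$
\mathcal E_k=\{\|A_k-\Phi\|<\eta\}.
$$
For large $n$ we have $J_{m_k}\ge J_0$ and $e_{m_k}\le\gamma/4$. As $\chi_k$ does not depend on the signs in block $k$, (6.2) gives
$$
m_k^2E\chi_kQ_k\le\frac\gamma4E\big[\chi_kB_k(2\cdot1_{\mathcal E_k}-1)\big]. \tag{6.5}
$$

*Step 3: blocks that look normal.* If $D_l<1/r$ for all $l\ne k$, then $\chi_k=\alpha$. Therefore
$$
E[\chi_kB_k1_{\mathcal E_k}]\le\alpha E[B_k1_{\mathcal E_k}]+\sum_{l\ne k}E\big[\chi_kB_k1_{\mathcal E_k}1\{D_l\ge1/r\}\big]. \tag{6.6}
$$
Fix $l\neq k$. On $\{D_l\ge1/r\}$ the map $u_l$ is defined. Let $q$ be the vector of cell frequencies of $u_l(Y_{ki})$, $3\le i\le m$.

Condition first on the ordering and on the signs outside block $k$. Let $\nu$ be the image of $\mathrm N(0,\sigma_k^2)$ under $u_l$. On $\mathcal E_k$, each coordinate of $q$ has conditional mean within $2\eta+3/L$ of the corresponding coordinate of $[\nu]_r$. Its conditional variance is at most $1/L$. For large $n$, Chebyshev's inequality shows that $d_r(q)\le\delta$ with conditional probability at least $1/2$. Hence the $l$th term of the sum in (6.6) is at most
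$$
2E\big[\chi_kB_k1\{d_r(p_l)\ge1/r,\ d_r(q)\le\delta\}\big].
$$

Now condition instead on the signed value of every observation, and on the occupants of all places other than places $3,\dots,m$ of blocks $k$ and $l$. This fixes $u_l$. The remaining $2L$ observations are split uniformly between the two blocks. By (3.1), $\chi_k=h(d_r(p_l))$ for a function $h$ as in Lemma 4.

Applying that lemma with $U=B_k$ bounds the last display by $E[\chi_kB_k]/(4r)$. The sum in (6.6) is thus at most $E[\chi_kB_k]/4$. Insert this in (6.5) and use $\chi_k\ge\alpha$ to obtain
$$
m_k^2E\chi_kQ_k\le\frac{\gamma\alpha}2E\big[B_k(1_{\mathcal E_k}-1/4)\big]. \tag{6.7}
$$
The right side is at most $\alpha EB_k$. With (6.4), this proves (3.2).

*Step 4: proof of (3.3).* We may assume $\sigma<\infty$. Integrate (6.4) and (6.7) over the absolute errors. Let $F_k$ be the symmetrized empirical distribution of block $k$. On $\mathcal E_k$,
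$$
\|F_k-F\|\ge\Delta(F)-\eta\ge1/r.
$$
The empirical distribution of any $m_k-1$ members of the block is then at distance at least $1/r-1/m$ from $F$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $P(\mathcal E_k\mid Y_{ki})\le1/4$ for all $i$ and large $n$, uniformly in such $F$. Hence $E[B_k1_{\mathcal E_k}]\le EB_k/4$, and the right side of (6.7) is nonpositive. ∎

**Proof of Theorem 2.** Put $B=\sum_{i=1}^n\varepsilon_i^2$. We first consider one fixed ordering, so that the blocks are independent.

*Step 1: $P(\chi_k=1\text{ for all }k)\to1$.* Let $\beta=P(\varepsilon_1\ne\varepsilon_2)>0$. If $\beta<1$, then $F$ has an atom and $D(F)=\infty$. In either case we can choose $d<D(F)$ with $\beta d>c$.

Condition on distinct values of $Y_{11}$ and $Y_{12}$, and let $P_u$ be the image of $F$ under $u_1$. Then $D(P_u)=D(F)$, so Lemma 3 gives a level $j$ with $d_j([P_u]_j)>d$. For $r\ge j$, the statistic $D_1$ is at least its analogue at level $j$. That analogue tends to $d_j([P_u]_j)$ in probability. By dominated convergence, $P(D_1>d)\to\beta$.

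The $D_l$ are i.i.d., $r\to\infty$ and $\lambda Lr/n\to1$. Consequently
$$
\min_k\lambda L\sum_{l\ne k}(D_l-1/r)_+\ge n\{\beta d-o_P(1)\},
$$
and the claim follows from (A.3).

*Step 2: the radius.* Since $r/m\to0$, the Dvoretzky–Kiefer–Wolfowitz and Chebyshev inequalities give
$$
\max_k\|F_k-F\|\to0,\qquad\max_k|\bar Y_k|/\sigma_k\to0 \tag{6.8}
$$
in probability. In particular, with probability tending to one, all $\sigma_k$ are positive and all $\|A_k-\Phi\|$ are at least $\Delta(F)/2>0$.

Apply Lemma 2(ii) with $\eta=\Delta(F)/2$, and then (6.3) with $J=J_0$. With probability tending to one, $\omega_k\ge\gamma/16$ and $s_k\ge\sigma_k/2$ for all $k$. By Step 1,
$$
P\{\rho\ge\gamma\sqrt B/(32n)\}\to1.
$$
All orderings have the same distribution. The proportion of orderings that satisfy this inequality therefore tends to one in probability, and
$$
P\{\bar\rho\ge\gamma\sqrt B/(64n)\}\to1. \tag{6.9}
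$$

*Step 3: the centre.* We show that
$$
\bar T-\theta_n^*=o_P(\sqrt B/n). \tag{6.10}
$$

Suppose first that $\sigma<\infty$. Then $\sigma_k^2\to\sigma^2$ in $L^1$, and $A_k\to F(\sigma\,\cdot)$ weakly in probability. Each $v_J$ is bounded and weakly continuous. From (6.1) and Lemma 2(i),
$$
\limsup m_kE\tilde\theta_k^2\le\sigma^2\inf_Jv_J(F(\sigma\,\cdot))\le1/I .
$$
Let $\theta_k^*$ denote the version of $\theta_n^*$ for block $k$. If $I<\infty$, then
$$
E\Big[\tilde\theta_k\sum_i\psi(Y_{ki})\Big]=1.
$$
This follows by differentiating $E_\theta\tilde\theta_k=\theta$. Differentiation is permitted because the model is differentiable in quadratic mean and the second moment is locally bounded (Ibragimov and Has'minskii, 1981, Section I.7). Thus, whether or not $I$ is finite,
$$
m_kE(\tilde\theta_k-\theta_k^*)^2=m_kE\tilde\theta_k^2-1/I\to0 .
$$
Cross terms vanish as in Step 1 of the previous proof, and $\chi_k$ is independent of block $k$. Hence
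$$
nE(T-\theta_n^*)^2\le\frac1n\sum_km_k^2\big\{E(1-\chi_k)\,E(\bar Y_k-\theta_k^*)^2+E(\tilde\theta_k-\theta_k^*)^2\big\}\to0 .
$$
Jensen's inequality gives
$$
nE(\bar T-\theta_n^*)^2\to0, \tag{6.11}
$$
which implies (6.10).

Suppose next that $\sigma=\infty$. By (6.8), $\min_k\sigma_k\to\infty$ in probability, and the $A_k$ approach the unit mass at zero uniformly in $k$. That distribution has infinite information, so Lemma 2(i) gives $\max_kv_{J_{m_k}}(A_k)\to0$ in probability. Conditioning on the absolute errors and using (6.1), we find
$$
E[n^2T^2/B]\le E\max_k(1-\chi_k)+E\max_kv_{J_{m_k}}(A_k)+\max_ke_{m_k}\to0 .
$$
Since $B$ does not depend on the ordering, the same holds for $\bar T$. Also $\theta_n^*=O_P(n^{-1/2})$ and $B/n\to\infty$. This proves (6.10).

*Step 4: conclusion.* In both cases $\hat\theta_n-\theta_n^*=o_P(\sqrt B/n)$. By (6.9) and (6.10), $P(\hat\theta_n\in\mathcal C_n)\to1$.

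If $\sigma<\infty$, then $\bar\rho\le\sqrt B/n$ gives
$$
n(\check\theta_n-\theta_n^*)^2\le2n(\bar T-\theta_n^*)^2+2B/n .
$$
The right side is uniformly integrable by (6.11), and the left side tends to zero in probability. Its expectation therefore tends to zero. Since $nE\theta_n^{*2}=1/I$, the last claim follows. ∎

**Proof of Theorem 3.** Let the errors be $\mathrm N(0,\sigma^2)$, and give $\theta$ a centred normal prior. The posterior mean is $w\bar X$, and we take the prior so wide that $1-w\le\alpha_n$. The Bayes risk is $w\sigma^2/n$. Under the joint distribution,
$$
E(\hat\theta_n-w\bar X)^2\le(1+\alpha_n-w)\sigma^2/n,\qquad E(\bar X-w\bar X)^2=(1-w)\sigma^2/n .
$$
Hence there is $\theta_n$ with $E_{\theta_n}(\hat\theta_n-\bar X)^2\le6\alpha_n\sigma^2/n$.

Let $\Lambda_n$ be the log likelihood ratio of $F^n$ to $\mathrm N(0,\sigma^2)^n$, evaluated at the errors. Choose $d$ with $D(F)<d<c-2\kappa$. For errors from $F$, a change of measure and Chebyshev's inequality give
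$$
P_{\theta_n}(|\hat\theta_n-\bar X|>e^{-\kappa n})\le P(\Lambda_n>nd)+6\sigma^2\alpha_ne^{n(d+2\kappa)} .
$$
The first term tends to zero because $\Lambda_n/n\to D(F)$, and the second by (A.3). For an equivariant estimate the left side does not depend on $\theta_n$. ∎

**Proof of the corollaries.** For Corollary 1(i), clip Stone's estimate and apply Theorems 1 and 2. The converse follows from Theorem 3, since $\sigma^2>1/I$ for non-normal $F$.

For (ii), necessity follows because $D(F)$ can be positive and arbitrarily small. If $c=0$, clip Stone's estimate with $\min(\alpha_n,1/n)$ in place of $\alpha_n$. Theorem 2 covers all non-normal $F$. At the normal, $\check\theta_n-\bar X$ is translation invariant and hence independent of $\bar X$. Theorem 1 then gives $E(\check\theta_n-\bar X)^2\le\sigma^2/n^2$.

In Corollary 2, the estimate is efficient by Corollary 1 of Mammen and Park (1997). The claims then follow from Theorems 1 and 2. ∎

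**Proof of Lemma 1.** The case $\sigma_a=0$ is trivial, so let $\sigma_a=1$. Fix $J$. We have $s^2=1-\bar Y^2$. The average absolute difference between $(Y_i-\bar Y)/s$ and $Y_i-\bar Y$ is at most $1-s\le\bar Y^2$. For smooth $\varphi$ with compact support, Taylor's formula therefore gives
$$
\Big|G\varphi-\frac1m\sum\varphi(Y_i)+\frac{\bar Y}m\sum\varphi'(Y_i)\Big|\le(\sup|\varphi'|+\sup|\varphi''|)\,\bar Y^2 .
$$

If $\varphi$ is even, then $m^{-1}\sum\varphi(Y_i)=A\varphi$. The functions $\varphi_j^2$, $\varphi_j'$ and $x\varphi_j$ are even, and $|\bar Y|\le1$. This proves (6.3). It also proves $|w_j(G)-w_j(A)|\le C_J|\bar Y|$, because the normalizing sum of the weights is at least $1/J$.

For the odd functions $\varphi_j$ we get $|G\varphi_j-R_j|\le C_J\bar Y^2$, where
$$
R_j=m^{-1}\sum_i\varphi_j(Y_i)-\bar YA\varphi_j'.
$$
Put $\theta^{\rm LIN}=\bar Y+\sum_jw_j(A)R_j$ and $W=|\bar Y|+\sum_j|R_j|$. Then
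$$
|\tilde\theta-\theta^{\rm LIN}|\le C_JW^2,\qquad|\tilde\theta|\le C_JW .
$$
The variables $\bar Y$ and $R_j$ are linear in the signs, so $E_aW^4\le C_Jm^{-2}$. By convexity,
$$
mE_a(\theta^{\rm LIN})^2\le\sum_jw_j(A)V(\varphi_j,A)\le v+1/J,\qquad v=v_J(A).
$$
It follows that $mE_a\tilde\theta^2\le v+1/J+C_Jm^{-1/2}$.

By (6.3), replacing $\omega$ by $(1-v)/8$ changes $mE_aQ$ by at most $C_Jm^{-1/2}$. Hence
$$
mE_aQ\le v-1+\frac{1-v}8(v+3)+\frac2J+C_Jm^{-1/2}\le-\frac{1-v}2+\frac2J+C_Jm^{-1/2}.
$$
Choose $J_m\uparrow\infty$ so slowly that $e_m=2/J_m+C_{J_m}m^{-1/2}\to0$. ∎

**Proof of Lemma 2.** (i) We use the formula
$$
I(G)=\sup\,(G\varphi')^2/G\varphi^2,
$$
where the supremum is over $C^1$ functions with compact support (Huber, 1981, Section 4.4). For symmetric $G$, odd functions suffice. If $G\varphi'=1$, then $V(\varphi,G)=G\varphi^2$. The claim follows by the density of the $\varphi_j$.

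(ii) Otherwise there are $G_k\in\mathcal G$ with $\|G_k-\Phi\|\ge\eta$ and $v_k(G_k)>1-1/k$. A subsequence converges weakly to some $G\in\mathcal G$. Then $V(\varphi,G)\ge1$ for all odd $C^1$ functions with compact support. Since
$$
V(t\varphi,G)=1+2t\,G(x\varphi-\varphi')+O(t^2),
$$
we get $G(x\varphi-\varphi')=0$. For even $\varphi$ this identity holds by symmetry. It characterizes the standard normal, so $G=\Phi$. Weak convergence to $\Phi$ is uniform, which is a contradiction. ∎

**Proof of Lemma 3.** The function
$$
d_r(p)+H(p)=\inf_\nu\sum_jp_j\log(1/[\nu]_{r,j})
$$
is a finite infimum of linear functions. It is therefore concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2). Monotonicity in $r$ holds because merging cells decreases KL.

Suppose that the limit is smaller than some $d<\infty$. Choose normal distributions $\nu_r$ with $\mathrm{KL}([P]_r,[\nu_r]_r)\le d$. The same bound then holds at every level $j\le r$.

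At some level, $P$ charges two bounded cells with disjoint closures. Their $\nu_r$-probabilities stay bounded away from zero. The means and variances of the $\nu_r$ therefore stay in a compact subset of $\mathbb R\times(0,\infty)$.

A limit point $\nu$ satisfies $\mathrm{KL}([P]_j,[\nu]_j)\le d$ for every $j$. These divergences increase to $\mathrm{KL}(P,\nu)$, since the partitions are nested and generate the Borel sets. Thus $D(P)\le d$. ∎

**Proof of Lemma 4.** Write $d=d_r$, and define the continuous function
$$
\Psi(p,q;p',q')=H(p')+H(q')-H(p)-H(q)-\lambda\{d(p)-d(p')\}_+ .
$$
Put $p_t=p+t(q-p)$ and $q_t=q+t(p-q)$.

*Step 1: mixing the groups increases $\Psi$.* Suppose that $d(q)=0$ and $d(p)\ge1/r$. Then $q$ is a limit of vectors $[\nu]_r$, and hence $\mathrm{KL}(p,q)\ge d(p)$. Both $H$ and $H+\lambda d=(1-\lambda)H+\lambda(H+d)$ are concave. Applying this to the two cases in the positive part gives
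$$
H(p_t)-H(p)-\lambda\{d(p)-d(p_t)\}_+\ge t\{H(q)-H(p)-\lambda d(p)\}.
$$
As $t\downarrow0$, we also have
$$
\{H(q_t)-H(q)\}/t\to\mathrm{KL}(p,q)+H(p)-H(q),
$$
where the limit may be $+\infty$. Consequently
$$
\liminf_{t\downarrow0}t^{-1}\Psi(p,q;p_t,q_t)\ge\mathrm{KL}(p,q)-\lambda d(p)\ge(1-\lambda)/r>0 .
$$
By continuity and compactness there are $\delta,\kappa>0$ such that
$$
\max_{0\le t\le1/2}\Psi(p,q;p_t,q_t)\ge2\kappa\quad\text{whenever }d(p)\ge1/r,\ d(q)\le\delta. \tag{6.12}
$$

*Step 2: rounding.* Let $(p,q)$ be a possible outcome of the split that satisfies the conditions in (6.12), and let $t$ attain the maximum. Round the coordinates of $Lt(p-q)$ towards zero. Then move coordinates of one sign further towards zero, by at most $M$ units in total, until their sum vanishes. Call the resulting integer vector $z$.

The pair $p'=p-z/L$, $q'=q+z/L$ is again a possible outcome. Each of its vectors is within $2M/L$ in $\ell^1$ of $p_t$ and $q_t$, respectively. Each coordinate of $q'$ lies between those of $q$ and $q_t$, so $q'\ge q/2$ coordinatewise. By uniform continuity, $\Psi(p,q;p',q')\ge\kappa$ once $L$ exceeds a constant depending only on $r$.

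*Step 3: comparison of outcomes.* The probability of an outcome $(p,q)$ is proportional to the product of the multinomial coefficients of $Lp$ and $Lq$. The coefficient of $Lp$ lies between $(L+1)^{-M}e^{LH(p)}$ and $e^{LH(p)}$ (Csiszár and Körner, 1981, Section 1.2). The assumption on $h$ therefore gives
$$
P(p,q)\,h(d(p))\le(L+1)^{2M}e^{-\kappa L}\,P(p',q')\,h(d(p')).
$$

Given the frequencies, objects are selected uniformly within each cell. Thus $E[U\mid p,q]$ is an affine function of $q$ with nonnegative coefficients, and
$$
E[U\mid p,q]\le2E[U\mid p',q'].
$$
Each outcome in the event of the lemma therefore contributes at most $2(L+1)^{2M}e^{-\kappa L}E[h(d(p))U]$. There are at most $(L+1)^M$ outcomes, and $2(L+1)^{3M}e^{-\kappa L}\le1/(8r)$ for large $L$. ∎

## References

Albers, W., P.J. Bickel and W.R. van Zwet (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. *Ann. Statist.* **4**, 108–156.

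Anscombe, F.J. (1960). Rejection of outliers. *Technometrics* **2**, 123–147.

Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

Bickel, P.J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* **12**, 864–879.

Chernoff, H. and I.R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29**, 972–994.

Compton, S. and G. Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Csiszár, I. and J. Körner (1981). *Information Theory: Coding Theorems for Discrete Memoryless Systems.* Academic Press, New York.

Dalalyan, A.S., G.K. Golubev and A.B. Tsybakov (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34**, 169–201.

Efron, B. and C. Morris (1971). Limiting the risk of Bayes and empirical Bayes estimators. Part I. *J. Amer. Statist. Assoc.* **66**, 807–815.

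Gupta, S., J.C.H. Lee and E. Price (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. 36th Conference on Learning Theory*; arXiv:2306.16573.

Hodges, J.L. and E.L. Lehmann (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23**, 396–407.

Hodges, J.L. and E.L. Lehmann (1963). Estimates of location based on rank tests. *Ann. Math. Statist.* **34**, 598–611.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 369–401.

Huber, P.J. (1981). *Robust Statistics.* Wiley, New York.

Ibragimov, I.A. and R.Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

Jaeckel, L.A. (1971). Some flexible estimates of location. *Ann. Math. Statist.* **42**, 1540–1552.

Kagan, A.M., Yu.V. Linnik and C.R. Rao (1965). On a characterization of the normal law based on a property of the sample average. *Sankhyā Ser. A* **27**, 405–406.

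Mammen, E. and B.U. Park (1997). Optimal smoothing in adaptive location estimation. *J. Statist. Plann. Inference* **58**, 333–348.

McSherry, F. and K. Talwar (2007). Mechanism design via differential privacy. *Proc. 48th IEEE Symposium on Foundations of Computer Science*, 94–103.

Rockafellar, R.T. (1970). *Convex Analysis.* Princeton University Press, Princeton.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–1151.

Stone, C. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267–284.

Wang, Q. and C. Gao (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
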